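# Limits of Partial Optimality for the Potts Model on Grids of Higher Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Larger pixel neighborhoods let the Potts model approximate the minimal partition problem more accurately. We show that they also obstruct partial optimality. Our setting is a periodic grid with translation-invariant weights and Lipschitz data. In the plane, with four or more edge directions, iterative pruning and the other persistency methods based on the standard LP relaxation never certify three different labels within one small disc. The radius of this disc does not shrink under mesh refinement, and the number four cannot be lowered. We then determine how much local tightening of the relaxation can achieve in the plane. With one explicit family of triangle inequalities, the optimal values converge to that of the continuous relaxation of Chambolle, Cremers and Pock. Exact consistency on all windows of sublinear size gives the same limit. On the 8-neighborhood grid we construct instances where the triangles certify every pixel, while the standard relaxation misses a constant fraction.

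## 1 Introduction

### 1.1 Problem Formulation

**Continuous model.** The minimal partition problem asks for a division of a domain into $k$ regions that minimizes the interface area plus a data term $\int\langle W,u\rangle\,dx$. We take $k\ge3$ and work on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $d\ge2$. We call $W:\mathbb T^d\to\mathbb R^k$ *$L$-regular* if each component is $L$-Lipschitz and bounded by $L$ in absolute value.

**Discrete model.** Let $\Omega=(\mathbb Z/n\mathbb Z)^d$ and $h=1/n$. A *stencil* is a finite set $S\subset\mathbb Z^d\setminus\{0\}$ of pairwise non-parallel vectors that contains the unit vectors, together with weights $\alpha_s>0$. Pixel $a$ is joined to $a+s$ for each $s\in S$, so the planar 4- and 8-neighborhoods have $|S|=2$ and $|S|=4$. The Potts energy is

$$J(u)=\sum_{a\in\Omega}\langle c(a),u(a)\rangle+\sum_{a\in\Omega}\sum_{s\in S}\frac{\alpha_s}{2}\sum_{l=1}^k|u^l(a+s)-u^l(a)|,\qquad c(a)=hW(ha).\tag{1.1}$$

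In the integral problem each $u(a)$ is one of the unit vectors $e_1,\dots,e_k$. The *standard relaxation* allows $u(a)$ in the simplex $\Delta_k$. It is equivalent to the local polytope relaxation.

Swoboda, Savchynskyy, Kappes and Schnörr [14] prune a relaxed minimizer until what remains is provably part of an integral minimizer. They note that larger stencils approximate the continuous model [2] and that pruning accepts tighter relaxations. They name persistency for better discretizations as future work. We ask how far larger stencils and tighter relaxations can carry this program.

### 1.2 Related Work and Contribution

**Persistency.** Pruning was extended to general graphical models in [15]. Shekhovtsov [11] showed that pruning, Kovtun's method [7] and MQPBO [6] all construct mappings that improve every relaxed labeling. The methods of [11,12] find the best such mapping within large classes. Our Theorem 1 applies to all of them. It shows that for large stencils *they fail at planar triple junctions for every Lipschitz data term*, once the mesh is fine enough.

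**Continuous relaxations.** Chambolle, Cremers and Pock [3] introduced the local convex envelope of the partition energy, which is dual to the paired calibrations of Lawlor and Morgan [8]. Their triple junction example shows that the simpler relaxation of [17] can be fractional. That example is the closest precursor of Theorem 1. We add a quantitative statement about all discrete minimizers, and the threshold in the stencil size. Zach, Häne and Pollefeys [18] interpret discretizations of the envelope as nonlinear extensions of the local polytope; see also [9]. We show that *in the plane the envelope is the limit of a linear program on the graph of (1.1) itself*, for every stencil.

**Tighter relaxations.** Adding triplets or larger clusters is a standard way to tighten the local polytope [13,10]. Theorem 2 shows that *in the planar continuum limit this local hierarchy stops improving at triangles*. We are not aware of an earlier result of this kind. The proof uses two classical facts from plane convex geometry: completion to constant width [4] and the decomposition of polygons into triangles and segments [16].

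### 1.3 Organization

The paper contains

- the obstruction at triple junctions, see Section 2,
- the triangle relaxation and its asymptotic optimality among local relaxations, see Section 2,
- explicit instances that delimit both results, see Section 3.

The proofs are collected in Section 5.

### 1.4 Notation

For $w\in\mathbb R^k$ let $\|w\|=\frac12\sum_l|w^l|$. We write $\nabla_zu(a)=u(a+z)-u(a)$ and $t_+=\max(t,0)$. Distances refer to the maximum norm $|\cdot|$, and $B_r(b)\subset\Omega$ is the ball of radius $r$ around $b$. The support function of a convex set $K$ is $\sigma_K(\nu)=\max_{x\in K}\langle\nu,x\rangle$, and $\operatorname{vert}P$ is the set of corners of a polygon or segment $P$. The letters $C$ and $\kappa$ denote large and small positive constants that do not depend on $n$ or $r$ and may change from line to line.

**Definition 1.** *A partial labeling is* LP-supported *if some minimizer of the standard relaxation agrees with it.*

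The output of pruning is LP-supported by [14, Lemma 4]. So is the partial labeling fixed by any relaxed-improving mapping in the sense of [11], because such a mapping sends relaxed minimizers to relaxed minimizers.

## 2 Persistency under Mesh Refinement

Fix $\delta\in(0,\frac12]$. For a relaxed labeling $u$ let $U_l=\{a:u^l(a)\ge\frac12+\delta\}$, and let

$$\Sigma_r(u)=\{b\in\Omega:\ B_r(b)\text{ meets }U_l\text{ for at least three labels }l\}.$$

Three regions of a partition typically meet in codimension two, which would make $|\Sigma_r|$ of order $r^2n^{d-2}$. Relaxed minimizers allow only codimension three.

**Theorem 1.** *Suppose that $S$ is not contained in a union of three hyperplanes through the origin. There is a constant $C=C(d,k,S,\alpha,L,\delta)$ such that for all $n$, all $L$-regular $W$, all minimizers $u$ of the standard relaxation and all integers $r\ge1$,*

$$|\Sigma_r(u)|\le C\,r^3n^{d-3}.\tag{2.1}$$

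In the plane the hypothesis means $|S|\ge4$, and (2.1) forces $\Sigma_r$ to be empty up to a macroscopic radius.

**Corollary 1.** *Let $d=2$ and $|S|\ge4$. There is $\rho=\rho(k,S,\alpha,L)>0$ such that, for $L$-regular data, no LP-supported partial labeling uses three different labels inside a ball $B_r(b)$ with $1\le r\le\rho n$.*

No uniqueness of minimizers is assumed. The reason for the obstruction is that averaging $u$ over translations changes Lipschitz data costs only to second order. A minimizer therefore cannot save much interface energy by averaging. This forces each $u^l$ to be locally almost monotone along every stencil direction, and three such regions cannot meet.

*Remark 1.* The theorem covers the 26-neighborhood in $d=3$, since it has 13 directions and a plane contains at most four of them. In this case $\Sigma_r$ is covered by a bounded number of balls of radius $2r$. For $r=o(n)$ it cannot follow a triple line of macroscopic extent.

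We now turn to tighter relaxations, and let $d=2$ for the rest of the section. Any three vectors of $S$ satisfy an integer linear relation with coprime coefficients, unique up to sign. Its three terms are the counterclockwise sides of a lattice triangle $T$, and the opposite sign gives $-T$. Let $\mathcal T$ contain one translate of each of these $2\binom{|S|}3$ triangles. The boundary $\partial T$ is a cycle of the graph. Let $N_T(s)$ be the number of its edges parallel to $s$.

**Definition 2.** *The* triangle relaxation *has variables $u(a)\in\Delta_k$ and a variable $g_s(a)$ for each edge $(a,a+s)$. It minimizes $\sum_a\langle c(a),u(a)\rangle+\sum_{a,s}\alpha_sg_s(a)$ subject to*

$$g_s(a)\ge\|\nabla_su(a)\|,\tag{2.2}$$

$$\sum_{\text{edges of }a+\partial T}g\ \ge\ 2\Big(1-\sum_{l=1}^k\min_{v\in\operatorname{vert}T}u^l(a+v)\Big)\tag{2.3}$$

*for all $a\in\Omega$, $s\in S$ and $T\in\mathcal T$. Its optimal value is $\mathrm{Tri}_n$.*

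This is a linear program with $O(k|S|^3n^2)$ variables and constraints. For integral $u$, the bracket in (2.3) is the higher-order Potts term of [5]: it is 0 if the three corners agree and 1 otherwise. So (2.3) holds because a cycle that is cut at all is cut at least twice.

**Definition 3.** *Let $r_0$ be the largest diameter of an edge or a triangle in $\mathcal T$. For $r\ge r_0$, the* window relaxation *has a probability distribution on the labelings of each set $B\subset\Omega$ of diameter at most $r$. These distributions must be consistent under restriction. The objective is the sum of the expected unary and pairwise costs, and the optimal value is $\mathrm{Win}_n(r)$.*

The window relaxation implies every valid inequality and every cluster constraint of diameter at most $r$. In particular, its node marginals $u$ and cut probabilities $g$ satisfy (2.2) and (2.3), so $\mathrm{Tri}_n\le\mathrm{Win}_n(r)$.

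To describe the limit, let $Z=\sum_s\alpha_s[-s,s]$ and $\varphi(\nu)=\sigma_Z(\nu)=\sum_s\alpha_s|\langle s,\nu\rangle|$. For $G=(G_1,\dots,G_k)\in(\mathbb R^2)^k$ with $\sum_lG_l=0$, put

$$\Psi(G)=\max\Big\{\sum_l\langle p_l,G_l\rangle:\ p_i-p_j\in Z\ \ \forall i,j\Big\}=\min\Big\{\sum_{i<j}\varphi(m_{ij}):\ G=\sum_{i<j}(e_i-e_j)\otimes m_{ij}\Big\}.\tag{2.4}$$

The two expressions agree by LP duality. The relaxation of [3] for the surface tension $\varphi$ is

$$F(u)=\int_{\mathbb T^2}\Psi(Du)+\int_{\mathbb T^2}\langle W,u\rangle\,dx,\qquad u\in BV(\mathbb T^2;\Delta_k).$$

We identify functions on $\Omega$ with piecewise constant functions on $\mathbb T^2$.

**Theorem 2.** *Let $d=2$, fix a stencil and a Lipschitz data term $W$, and let $r_0\le r_n=o(n)$. Then*

$$\lim_{n\to\infty}h\,\mathrm{Tri}_n=\lim_{n\to\infty}h\,\mathrm{Win}_n(r_n)=\min F.$$

*For either relaxation, the node marginals of any sequence of minimizers are precompact in $L^1$, and each cluster point minimizes $F$.*

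**Corollary 2.** *Under the assumptions of Theorem 2 the following hold.*

*(a) If $F$ has no integral minimizer, there is $\kappa>0$ such that for large $n$ every minimizer of the window relaxation has at least $\kappa n^2$ fractional pixels. Pruning discards them in its first step.*

*(b) If $F$ has a unique minimizer, then minimizers $u_n$ of the triangle relaxation and $u_n'$ of the window relaxation satisfy $\sum_a\|u_n(a)-u_n'(a)\|=o(n^2)$.*

*Remark 2.* For the 4-neighborhood, $\mathcal T$ is empty. On that grid, windows of size $o(n)$ improve the standard lower bound by only $o(n)$, whereas a macroscopic interface costs order $n$.

*Remark 3.* Theorem 2 compares values and minimizers in the limit. It does not assert that pruning certifies the same pixels with both relaxations, since certification requires exact optimality at finite $n$. The next section gives a case where the triangles are exact.

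## 3 Examples

**A honeycomb.** Let $H=\{x:|x_1|,|x_2|,|x_1-x_2|<\frac13\}$. The hexagons

$$H_1=H,\qquad H_2=H+(\tfrac23,\tfrac13),\qquad H_3=H+(\tfrac13,\tfrac23)$$

tile $\mathbb T^2$ with six triple junctions. Choose $|\xi|\le h$ such that no point $ha+\xi$ lies on a side, and set $u^*(a)=e_l$ if $ha+\xi\in H_l$. Consider the vectors

$$s_1=(1,0),\quad s_2=(0,1),\quad s_3=(1,1),\quad s_4=(1,-1)$$

with weights $\alpha_1,\alpha_2>\alpha_4\ge0$ and $\alpha_3\ge0$. A zero weight means that the vector is omitted. The usual weights of the 8-neighborhood satisfy these inequalities.

**Theorem 3.** *For these stencils and $k=3$ there is a constant $L$ with the following property. For every large $n$ there is an $L$-regular data term, depending on $n$, for which $u^*$ is the unique minimizer of the triangle relaxation. If $\alpha_4=0$, it is also the unique minimizer of the standard relaxation.*

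When the relaxed minimizer is integral, pruning certifies all of $\Omega$ at once. Hence Corollary 1 fails for the 4- and 6-neighborhoods.

If all four weights are positive, Corollary 1 applies. A persistent labeling must agree with $u^*$. If it is also LP-supported, then around each junction one whole sector, of radius proportional to $n$, stays unlabeled. Table 1 summarizes this.

| Neighborhood | Standard relaxation | Triangle relaxation |
|---|---|---|
| 4 or 6 | $0$ | $0$ |
| 8 | at least $\kappa n^2$ | $0$ |

*Table 1. Number of pixels left uncertified by pruning on the instances of Theorem 3.*

**Three strips.** Case (a) of Corollary 2 does occur. Let the weighted neighborhood be symmetric under reflection in the horizontal axis, and put $\varphi_0=\varphi(1,0)$. Convexity gives $\varphi(\nu)\ge\varphi_0|\nu_1|$. For $k=3$, let $W^l\ge0$ be a Lipschitz function of $x_1$, supported in $[\frac{l-1}3,\frac l3]$, with integral $2\varphi_0$.

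The function equal to $\frac12\sum_{j\ne l}e_j$ on the $l$-th strip has $F=\frac32\varphi_0$. An integral $u$ is, on almost every horizontal circle, either constant or has at least two jumps. Both cases cost at least $2\varphi_0$, so $F$ has no integral minimizer.

## 4 Conclusion and Outlook

For Lipschitz data on periodic planar grids, persistency based on the standard relaxation cannot resolve triple junctions once the stencil has four directions. Triangle inequalities can remove this obstruction, and no constraints of sublinear range improve on their value in the limit.

Two questions remain open. One is whether some bounded cluster size plays the role of triangles in three dimensions, where our convex geometry argument does not apply. The other is which data terms, beyond those of Theorem 3, make the triangle relaxation exact at finite resolution.

## 5 Appendix

Theorem 1 rests on three lemmas. In the first two, $u$ minimizes the standard relaxation for $L$-regular data. Comparison with a constant labeling gives

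$$\sum_{a,s}\alpha_s\|\nabla_su(a)\|\le2Ln^{d-1}.\tag{5.1}$$

We measure the failure of monotonicity on a set $Q\subset\Omega$ by

$$M(Q)=\sum_{l=1}^k\sum_{s\in S}\ \min_{\tau=\pm1}\ \sum_{a\in Q}\big(-\tau\nabla_su^l(a)\big)_+ .$$

**Lemma 1.** *For integers $1\le t\le n/4$ we have $\sum_{b\in\Omega}M(B_t(b))\le Ct^{d+2}n^{d-3}$.*

*Proof.* Let $B=B_t(0)$ and $\bar u(b)=|B|^{-1}\sum_{z\in B}u(b+z)$. This is a feasible relaxed labeling. For real numbers $x_i$,

$$\Big|\sum_ix_i\Big|=\sum_i|x_i|-2\min_{\tau=\pm1}\sum_i(-\tau x_i)_+ .$$

Hence the pairwise energy of $\bar u$ is smaller than that of $u$ by at least $(\min_s\alpha_s)|B|^{-1}\sum_bM(B_t(b))$.

Since $B=-B$, summation by parts gives

$$\sum_a\langle c(a),\bar u(a)-u(a)\rangle=-\frac1{2|B|}\sum_{z\in B}\sum_a\langle\nabla_zc(a),\nabla_zu(a)\rangle .$$

Here $|\nabla_zc^l|\le Lth^2$. Splitting $z$ into unit steps and using (5.1) gives $\sum_a\|\nabla_zu(a)\|\le Ctn^{d-1}$. So the data term grows by at most $Ct^2n^{d-3}$. The claim follows from $J(\bar u)\ge J(u)$. ∎

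The next lemma adapts the classical density estimate for minimal surfaces to relaxed minimizers.

**Lemma 2.** *There are $\kappa,\rho_0>0$ such that $|U_l\cap B_r(a_0)|\ge\kappa r^d$ whenever $a_0\in U_l$ and $1\le r\le\rho_0n$.*

*Proof.* Put $V(t)=|U_l\cap B_t(a_0)|$. Fix $0\le t\le r$ and let $X=U_l\cap B_t(a_0)$. Let $P_{\rm out}$ and $P_{\rm in}$ be the total weights of the edges from $X$ to $\Omega\setminus U_l$ and to $U_l\setminus X$, respectively. On $X$, add to $u$ the vector $\varepsilon\zeta$, where

$$\zeta=-e_l+\frac1{k-1}\sum_{j\ne l}e_j .$$

This is feasible for small $\varepsilon>0$.

Consider an edge from $a\in X$ to $b\notin U_l$, and let $w=u(a)-u(b)$. Then $w^l>0$, so $w^j<0$ for some $j$. For small $\varepsilon$,

$$\|w+\varepsilon\zeta\|-\|w\|\le\frac\varepsilon2\Big(-1-\frac1{k-1}+\frac{k-2}{k-1}\Big)=-\frac{\varepsilon}{k-1}.$$

On any other edge leaving $X$, the norm grows by at most $\varepsilon\|\zeta\|=\varepsilon$. The data term grows by at most $2Lh\varepsilon|X|$. Optimality of $u$ gives $P_{\rm out}\le(k-1)(P_{\rm in}+2Lh|X|)$.

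For $\rho_0<\frac13$, every axis-parallel line that meets $X$ contains an edge leaving $X$. The Loomis–Whitney inequality therefore yields

$$(\min_s\alpha_s)\,|X|^{1-1/d}\le P_{\rm out}+P_{\rm in}\le kP_{\rm in}+2kLh|X|.$$

Since $h|X|^{1/d}\le3\rho_0$, the last term is absorbed on the left when $\rho_0$ is small. With $R=\max_s|s|$ we also have $P_{\rm in}\le C(V(t+R)-V(t))$. Thus

$$V(t+R)\ge V(t)+\kappa V(t)^{1-1/d}.$$

Starting from $V(0)=1$, the quantity $V^{1/d}$ grows by at least a positive constant in each step of length $R$. ∎

For $\tau\in\{\pm1\}^S$, a *$\tau$-path* is a lattice path whose steps all have the form $\tau_ss$.

**Lemma 3.** *Let $S$ be as in Theorem 1. Among any three sign vectors there are two, $\tau$ and $\tau'$, with the following property. For each integer $r\ge1$ there is $z\in\mathbb Z^d$ such that every $z+w$ with $w\in\mathbb Z^d$, $|w|\le4r$, is reached from $0$ by a $\tau$-path and by a $\tau'$-path, each with at most $Cr$ steps.*

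*Proof.* The steps of the three sign vectors generate full-dimensional convex cones $K_1,K_2,K_3$. Suppose their interiors are pairwise disjoint. Then for $i<j$ there is $\nu_{ij}\ne0$ such that $\langle\nu_{ij},\cdot\rangle$ is nonnegative on $K_i$ and nonpositive on $K_j$. For each $s\in S$, two of the three signs agree, and for that pair $\langle\nu_{ij},s\rangle=0$. So three hyperplanes cover $S$, a contradiction.

Hence two of the cones share a rational interior point $y$. It is a combination of all generators of either cone with strictly positive rational coefficients. Scale $y$ so that the coefficients in both representations are integers that are at least 4, and take $z=ry$. To represent $z+w$, change the coefficients of the signed unit vectors by at most $4r$. They remain nonnegative. There are finitely many sign vectors, so $C$ depends only on $S$. ∎

**Theorem 1.**

*Proof.* The bound is trivial when $r$ exceeds a fixed multiple of $n$, so we may assume that $r/n$ is small. Let $b\in\Sigma_r(u)$ and $Q=B_{C_0r}(b)$. The integer $C_0=C_0(S)$ is chosen so that $Q$ contains all paths used below.

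For each of three labels whose sets $U_l$ meet $B_r(b)$, let $\tau^l$ consist of the signs that attain the minima in $M(Q)$. Lemma 3 selects two of these labels, $i$ and $j$, and a vector $z$.

By Lemma 2, both $U_i$ and $U_j$ have at least $\kappa r^d$ points in $B_{2r}(b)$. By the pigeonhole principle there is a vector $w$ with $|w|\le4r$ such that at least $\kappa r^d$ pairs $(a,a')\in U_i\times U_j$ in this ball satisfy $a-a'=w$. For such a pair put $p=a+z=a'+(z+w)$. Since $u^i(p)+u^j(p)\le1$,

$$\big(u^i(a)-u^i(p)\big)+\big(u^j(a')-u^j(p)\big)\ge2\delta .\tag{5.2}$$

Fix a $\tau^i$-path from $0$ to $z$ as in Lemma 3, and telescope the first bracket along its translate by $a$. For a fixed step of the path, different pairs use different edges of $Q$. The total decrease of $u^i$ on these edges is at most $M(Q)$. So the first brackets sum to at most $CrM(Q)$. The same bound holds for the second brackets, using a $\tau^j$-path to $z+w$.

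Summing (5.2) over the pairs gives $M(B_{C_0r}(b))\ge\kappa r^{d-1}$ for every $b\in\Sigma_r(u)$. Lemma 1 with $t=C_0r$ now yields (2.1). ∎

**Corollary 1.**

*Proof.* Take $\delta=\frac12$ and $\rho\le\frac13$, and let $u$ be a relaxed minimizer that agrees with the partial labeling. If $B_r(b)$ contains three labels, then $B_r(b)\subset\Sigma_{2r}(u)$. So $r^2\le8Cr^3/n$, which is impossible if $\rho<1/(8C)$. ∎

The next lemma is the geometric core of Theorem 2.

**Lemma 4.** *Let $d=2$ and $\sum_lG_l=0$. Suppose that the numbers $\gamma_s$ satisfy*

$$\gamma_s\ge\sum_l\sigma_{[0,s]}(G_l)\quad(s\in S),\qquad\sum_sN_T(s)\gamma_s\ge2\sum_l\sigma_T(G_l)\quad(T\in\mathcal T).\tag{5.3}$$

*Then $\sum_s\alpha_s\gamma_s\ge\Psi(G)$.*

*Proof.* Let $p_1,\dots,p_k$ attain the maximum in (2.4). Choose a compact convex set $K\supset\{p_1,\dots,p_k\}$ that is maximal under inclusion subject to $K-K\subset Z$. We first recall why $K$ has constant width, meaning $K-K=Z$ [4].

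The side normals of $Z$ are the vectors $\pm s^\perp$. Call such a normal $\nu$ *tight* if $\sigma_{K-K}(\nu)=\varphi(\nu)$. For each pair $\pm\nu$ choose a strip $\{x:t\le\langle\nu,x\rangle\le t+\varphi(\nu)\}$ containing $K$. If $\nu$ is not tight, choose it with $K$ in its interior. By maximality, the intersection of these strips is $K$. Strips that contain $K$ in their interior are redundant, so the tight ones already define $K$.

Since $K$ is bounded, consecutive tight normals enclose an angle smaller than $\pi$. Between them $\sigma_K$ and $\sigma_{-K}$ are linear. So $\sigma_{K-K}$ is linear there and agrees with the convex function $\varphi$ at both ends. This gives $\sigma_{K-K}\ge\varphi$ everywhere, and hence $K-K=Z$.

Side vectors add under Minkowski addition. The counterclockwise sides of $K$ are therefore $\lambda_s^+s$ and $-\lambda_s^-s$, with $\lambda_s^\pm\ge0$ and $\lambda_s^++\lambda_s^-=2\alpha_s$. These sides sum to zero. This nonnegative linear relation is a nonnegative combination of minimal ones. In the plane, a minimal relation is either $s+(-s)=0$ or the side relation of some $T\in\mathcal T$. A convex polygon is determined up to translation by its sides, so $K$ is a translate of

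$$\sum_s\beta_s[0,s]+\sum_T\beta_TT,\qquad\text{where }\beta_s,\beta_T\ge0,\quad\beta_s+\frac12\sum_T\beta_TN_T(s)=\alpha_s .$$

Translating $K$ does not change $\sum_l\sigma_K(G_l)$. Therefore

$$\Psi(G)\le\sum_l\sigma_K(G_l)=\sum_s\beta_s\sum_l\sigma_{[0,s]}(G_l)+\sum_T\beta_T\sum_l\sigma_T(G_l)\le\sum_s\alpha_s\gamma_s .\qquad∎$$

**Theorem 2.**

*Proof.* We use three standard facts [1]. Bounded sets in $BV$ are precompact in $L^1$, the functional $F$ is $L^1$-lower semicontinuous, and mollification on the torus does not increase $\int\Psi(Du)$.

*Step 1: lower bound.* Let $(u_n,g_n)$ come from a minimizer of either relaxation, with objective value $E_n$. It satisfies (2.2) and (2.3). Comparison with a constant labeling gives $\sum_{a,s}\alpha_sg_{n,s}(a)\le2Ln$. Thus $u_n$ is bounded in $BV$, and $\int g_{n,s}\,dx\le Ch$.

Let $\tilde u$ and $\tilde g_s$ be the convolutions of $u_n$ and $g_{n,s}$ with a smooth mollifier $\eta_\varepsilon$ of radius $\varepsilon$. The constraints are convex and translation invariant. So $(\tilde u,\tilde g)$ satisfies them at every $x\in\mathbb T^2$, with $x+hv$ in place of $a+v$. For bounded $v$ and $G=\nabla\tilde u(x)$ we have

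$$\tilde u^l(x+hv)=\tilde u^l(x)+h\langle G_l,v\rangle+O_\varepsilon(h^2),\qquad\tilde g_s(x+hv)=\tilde g_s(x)+O_\varepsilon(h^2).$$

The second estimate uses $\int g_{n,s}\le Ch$. Insert both into (2.2), and into (2.3) for the triangle $-T$. This shows that $\gamma_s=\tilde g_s(x)/h+C_\varepsilon h$ satisfies (5.3). Applying Lemma 4 and integrating over $x$ gives

$$h\sum_{a,s}\alpha_sg_{n,s}(a)\ge\int\Psi(\nabla\tilde u)\,dx-O_\varepsilon(h).$$

Since $W$ is Lipschitz, it follows that $hE_n\ge F(u_n*\eta_\varepsilon)-C\varepsilon-O_\varepsilon(h)$. If $u_n\to u$ in $L^1$ along a subsequence, then $u_n*\eta_\varepsilon\to u*\eta_\varepsilon$ in $C^1$. Letting first $n\to\infty$ and then $\varepsilon\to0$, we obtain along this subsequence

$$\liminf hE_n\ge F(u).\tag{5.4}$$

It remains to prove $\limsup h\,\mathrm{Win}_n(r_n)\le\inf F$. Together with (5.4), compactness and $\mathrm{Tri}_n\le\mathrm{Win}_n(r_n)$, this gives all assertions.

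*Step 2: polygonal approximation.* By mollifying and mixing with the barycenter of $\Delta_k$, we may approach $\inf F$ by smooth functions $u$ with values in the relative interior of $\Delta_k$. Fix such a $u$. We apply the usual lamination construction.

Divide $\mathbb T^2$ into small squares $Q$ of side $\ell$ with centers $x_Q$. Let $m^Q_{ij}$ attain the minimum in (2.4) for $\nabla u(x_Q)$. On $Q$ set

$$f(x)=u(x_Q)+\sum_{i<j}(e_i-e_j)f^Q_{ij}(x),\qquad f^Q_{ij}(x)=\ell^2\big\lfloor\langle m^Q_{ij},x-x_Q\rangle/\ell^2\big\rfloor .$$

Then $f-u=O(\ell^2)$ uniformly, so $f$ takes values in $\Delta_k$ for small $\ell$. It is constant on each of finitely many convex polygonal cells. Let $\mathcal P(f)$ be the integral of $\|f^+-f^-\|\varphi(\nu)$ over the cell boundaries, where $\nu$ is the Euclidean unit normal.

The measure $Df^Q_{ij}$ has constant direction, and its integral over $Q$ is $\ell^2m^Q_{ij}+O(\ell^3)$ by the divergence theorem. So it contributes at most $\ell^2\varphi(m^Q_{ij})+O(\ell^3)$ to $\mathcal P(f)$. The jumps on $\partial Q$ contribute $O(\ell^3)$. Summing over the squares,

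$$\mathcal P(f)+\int\langle W,f\rangle\,dx\le F(u)+O(\ell).\tag{5.5}$$

*Step 3: window distributions.* Fix $f$. Represent pixel $a$ by the point $ha+\xi$, with a generic shift $|\xi|\le h$. The cell boundaries consist of finitely many segments that meet only at cell corners. Hence there is $C_1=C_1(f)$ such that, for small $t$, a set of diameter at most $t$ meets at most two cells unless all its points are within $C_1t$ of a corner.

Let $I$ be the set of pixels within distance $C_1r_nh$ of a corner. It is a union of boundedly many squares of side $O(r_n)$. For each pair of cells with values $f'$ and $f''$, fix a coupling of these two label distributions whose disagreement probability is $\|f'-f''\|$.

Let $B\subset\Omega$ have diameter at most $r_n$. For large $n$, the set $B\setminus I$ meets at most two cells. Label $B$ at random as follows.

- All pixels in $B\cap I$ receive label 1.
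- If $B\setminus I$ meets one cell, its pixels receive a common label drawn from the value of $f$ on that cell.
- If $B\setminus I$ meets two cells, draw a pair of labels from their coupling and use one on each cell.

These distributions are consistent under restriction.

An edge with both ends outside $I$ is cut with probability $\|f'-f''\|$, where $f'$ and $f''$ are the values at its ends. This is at most the sum of the jumps that it crosses. A segment of Euclidean length $\lambda$ and unit normal $\nu$ is crossed by $n\lambda|\langle s,\nu\rangle|+O(1)$ edges of direction $s$. So these edges cost at most $n\mathcal P(f)+O(1)$ in total. Edges inside $I$ are never cut, and only $O(r_n)$ edges leave $I$. Since $r_n=o(n)$ and $|I|=o(n^2)$,

$$h\,\mathrm{Win}_n(r_n)\le\mathcal P(f)+\int\langle W,f\rangle\,dx+o(1).$$

Now use (5.5), let $\ell\to0$, and take the infimum over $u$. ∎

**Corollary 2.**

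*Proof.* If (a) failed, some subsequence of minimizers would have $o(n^2)$ fractional pixels. Any of its $L^1$ cluster points would be an integral minimizer of $F$. In (b), both sequences converge in $L^1$ to the unique minimizer. ∎

**Theorem 3.**

*Proof.* We build a dual certificate for $u^*$ and read off the data term from it. It uses five *shapes* $P$: the segments $[0,s_1]$, $[0,s_2]$, $[0,s_3]$ and the triangles

$$T^+=\operatorname{conv}\{0,s_1,s_2\},\qquad T^-=\operatorname{conv}\{s_1,s_2,s_3\}.$$

Shapes that involve an omitted vector are dropped. Let $\Gamma_P(a)=g_s(a)$ for $P=[0,s]$. For a triangle, let $\Gamma_P(a)$ be half the sum of $g$ over the edges of $a+P$. Note that $\|\nabla_su(a)\|=1-\sum_l\min(u^l(a),u^l(a+s))$. So for any probability vectors $q_1,q_2,q_3$ on $\operatorname{vert}P$, constraints (2.2) and (2.3) imply

$$\Gamma_P(a)\ge1-\sum_l\sum_{v\in\operatorname{vert}P}q_l^v\,u^l(a+v).\tag{5.6}$$

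*Weights.* Let $Y^\pm$ be the set of junctions with $x_1+x_2\equiv\pm\frac13\pmod 1$. Choose smooth $\theta^\pm\ge0$ with $\theta^++\theta^-=1$ such that $\theta^\pm$ vanishes near $Y^\mp$. Put

$$\omega_{T^\pm}(x)=2\alpha_4\theta^\pm(x),\qquad\omega_{[0,s_3]}(x)=\alpha_3,$$

$$\omega_{[0,s_i]}(x)=\alpha_i-\alpha_4\big(\theta^+(x)+\theta^-(x-hs_{3-i})\big),\qquad i=1,2 .$$

For large $n$ these weights are nonnegative. Comparing the coefficients of each edge gives

$$\sum_{a,s}\alpha_sg_s(a)=\sum_{P,a}\omega_P(ha)\Gamma_P(a).\tag{5.7}$$

*Choice of $q$.* In cyclic order, the outer normals of each hexagon are

$$(1,0),\ (0,1),\ (-1,1),\ (-1,0),\ (0,-1),\ (1,-1).$$

Say that a corner $v$ of $P$ *serves* a side with normal $\nu$ if it maximizes $\langle\nu,\cdot\rangle$ over $P$. For $i\le3$, consecutive normals never have strictly opposite signs on $s_i$. So at each hexagon vertex, one end of $[0,s_i]$ serves both adjacent sides.

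The vertices of $H$ in $Y^+$ are $(0,\frac13)$, $(-\frac13,-\frac13)$ and $(\frac13,0)$. There the corners $s_2$, $0$ and $s_1$ of $T^+$, respectively, serve both adjacent sides. The same holds for $H_2$ and $H_3$ by translation, and for $T^-$ at $Y^-$ by point symmetry.

Let $K_P=\mathbb T^2$ for segments and $K_{T^\pm}=\operatorname{supp}\theta^\pm$. We have shown that for every $x\in K_P$, some corner of $P$ serves all sides of $H_l$ through $x$. Hence there is a smooth partition of unity $(q^v_{l,P})_{v\in\operatorname{vert}P}$ on $\mathbb T^2$, independent of $n$, such that $K_P\cap\operatorname{supp}q^v_{l,P}$ has positive distance from each side of $H_l$ that $v$ does not serve.

*Claim: For large $n$, inequality (5.6) with $q_l^v=q^v_{l,P}(ha)$ is an equality for $u^*$ and its cut indicators whenever $\omega_P(ha)>0$.*

If all corners of $a+P$ have the same label, both sides vanish. Otherwise, let $l$ be a label that occurs on $a+P$. The segment from a corner inside $H_l$ to a corner outside leaves $H_l$ through a side within distance $O(h)$ of $ha$. Each $v$ with $q^v_{l,P}(ha)>0$ serves this side, so $a+v$ also lies beyond it and does not have label $l$. Thus the right side of (5.6) equals 1.

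The left side equals 1 if only two labels occur. A translate of $T^+$ with positive weight and three labels would have to lie next to a point of $Y^+$. In coordinates centered at that point, the three regions are

$$\{x_1>0,\ x_2>0\},\qquad\{x_2<\min(0,x_1)\},\qquad\{x_1<\min(0,x_2)\}.$$

If the corners $x$, $x+hs_1$, $x+hs_2$ meet the last two regions, then $x_1<0$ and $x_2<0$. None of them then lies in the first region. The case of $T^-$ is symmetric, which proves the claim.

*The data term.* By (5.6) and (5.7), every feasible $(u,g)$ satisfies

$$\sum_{a,s}\alpha_sg_s(a)\ge\text{const}-\sum_{a,l}b^l(ha,h)\,u^l(a),\qquad b^l(x,h)=\sum_{P,v}\omega_P(x-hv)\,q^v_{l,P}(x-hv),$$

and equality holds at $u^*$. The function $b^l$ is smooth in $(x,h)$, and $b^l(x,0)$ does not depend on $l$. Define

$$W^l(x)=\frac{b^l(x,h)-b^l(x,0)}h+\operatorname{dist}(x+\xi,H_l).$$

These functions are bounded and Lipschitz uniformly in $n$. Since $\sum_lu^l(a)=1$, the objective is at least

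$$\text{const}+h\sum_{a,l}\operatorname{dist}(ha+\xi,H_l)\,u^l(a),$$

with equality at $u^*$. The last sum vanishes for $u^*$ and is positive for every other $u$. So $u^*$ is the unique minimizer. If $\alpha_4=0$, only (2.2) was used, and the argument applies to the standard relaxation. ∎
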